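# The bias of minimax optimal transport over max-affine networks changes sign with the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkuva et al. (2020) estimate the squared Wasserstein distance by the value of a max–min problem over two input convex neural networks of the same architecture. Restricting the outer network lowers this value, and restricting the inner network raises it. We ask which effect wins when both networks may have $N$ affine pieces. For large $N$, we prove that the value is too small in dimensions one and two, and too large in every dimension $d\ge4$. The bias has exact order $N^{-2/d}$. Its sign is the same for all pairs of distributions in a class that includes disconnected supports and discontinuous transport maps. The planar case uses the four color theorem, and the case $d\ge 4$ compares sphere covering with quantization. We also show that the two effects balance when the outer network has a fraction $d^{-d/2+o(d)}$ of the pieces of the inner one. The sign for equal sizes in dimension three remains open.

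## 1. Introduction

Computing optimal transport between continuous distributions is a basic task in generative modeling and domain adaptation. For the quadratic cost, Makkuva et al. (2020) express $W_2^2(P,Q)$ as the value of a game between two convex functions. The outer player chooses a potential $f$. The inner player then chooses a potential $g$, whose gradient is the transport map. Both are input convex neural networks (ICNNs) (Amos et al., 2017) with a common architecture. This avoids the bias caused by regularizing the transport problem.

Finite networks have a bias of their own, and its direction is not obvious. Restricting the dual problem gives a lower bound on $W_2^2$, and restricting the primal problem gives an upper bound. The game restricts a maximization and a minimization together, and the two errors turn out to have the same order. Error bounds that treat the players separately therefore cannot answer the following question.

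> *When the two networks have the same size, is the minimax value above or below $W_2^2(P,Q)$?*

We answer it for ReLU networks whose size is their number of affine pieces. The value is eventually below $W_2^2$ if $d\le2$ and above it if $d\ge4$ (Theorem 3.2). We determine the leading constant exactly for $d=1$, within a factor $10/3$ for $d=2$, and within a factor $1+O(\log d/d)$ for large $d$. Theorem 3.4 treats unequal sizes, and Corollary 3.6 shows that the game has no saddle point.

**Notation.** $\mathcal A_N$ is the set of maxima of at most $N$ affine functions on $\mathbb R^d$, and $f^*$ is the convex conjugate of $f$. We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $\kappa_d$ for the volume of the unit ball.

## 2. Background on optimal transport and quantization

Let $W_2^2(P,Q)$ be the optimal transport cost for $\frac12|x-y|^2$. Put $C_{P,Q}=\frac12\mathbb E_P|X|^2+\frac12\mathbb E_Q|Y|^2$ and
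$$\mathcal V(f,g)=-\mathbb E_P[f(X)]-\mathbb E_Q\big[\langle Y,\nabla g(Y)\rangle-f(\nabla g(Y))\big].$$
If $Q$ has a density, then $W_2^2=\sup_f\inf_g\mathcal V(f,g)+C_{P,Q}$, with $f$ and $g$ ranging over convex functions (Makkuva et al., 2020, Theorem 3.3). Their estimate, equation (6) of that paper, restricts both functions to ICNNs. We study its bias
$$B_{M,N}=\sup_{f\in\mathcal A_M}\ \inf_{g\in\mathcal A_N}\ \mathcal V(f,g)+C_{P,Q}-W_2^2(P,Q).\tag{1}$$

The class $\mathcal A_N$ consists of all ReLU ICNNs with at most $N$ pieces. It is also exactly the class computed by a single architecture: $N-1$ ReLU layers of width one and a linear output. Indeed, each such layer takes the maximum with one new affine function. These are the networks in the universal approximation theorem of Chen et al. (2019).

Two geometric constants govern (1). The first is the *quantization constant*
$$\gamma_d=\inf_{n\ge1}\ n^{2/d}\min_{|S|\le n}\int_{[0,1]^d}\operatorname{dist}(y,S)^2\,dy .$$
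Zador's theorem states that, for every compact $K$ of positive volume,
$$n^{2/d}\min_{|S|\le n}\int_K\operatorname{dist}(y,S)^2dy\longrightarrow\gamma_d|K|^{1+2/d}.$$
This theorem and the following facts are in Graf and Luschgy (2000, §6 and §8):
$$\gamma_1=\tfrac1{12},\qquad\gamma_2=\tfrac5{18\sqrt3},\qquad\gamma_d\ge\tfrac d{d+2}\,\kappa_d^{-2/d}.\tag{2}$$

The second is the *covering constant* $\rho_d\ge\gamma_d$, the infimum of the squared covering radius over periodic sets with one point per unit volume. The lattice $A_d^*$ (Conway and Sloane, 1999, Ch. 2) and, for $d\ge3$, the theorem of Rogers (1957) give
$$\rho_d\le\frac{d(d+2)}{12(d+1)}(d+1)^{1/d},\qquad \rho_d\le\Big(\frac{d\log d+d\log\log d+5d}{\kappa_d}\Big)^{2/d}.\tag{3}$$

## 3. The bias of the minimax formulation

Let $T=\nabla g_0$ be the optimal map from $Q$ to $P$.

**Assumption 3.1.** $P$ and $Q$ are compactly supported, with densities $p$ and $q$. There is an open set $U$ with $Q(U)=1$ on which $q$ is continuous and positive, and $g_0$ is $C^2$ with positive definite Hessian $H$.

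By partial regularity (Figalli and Kim, 2010; De Philippis and Figalli, 2015), this holds whenever each density is carried by a bounded open set on which it is Hölder continuous and bounded away from $0$ and $\infty$. The sets need not be convex or connected.

The distributions enter our results through one number,
$$\Omega=\Big(\int_Uq^{\frac d{d+2}}(\det H)^{\frac1{d+2}}\,dy\Big)^{\frac{d+2}d}.$$
Hölder's inequality gives $0<\Omega\le(|U|\,|T(U)|)^{1/d}$, with equality for uniform densities.

**Theorem 3.2.** *Under Assumption 3.1, let $\beta_N=N^{2/d}B_{N,N}/\Omega$.*

1. *If $d=1$, then $\beta_N\to-\frac1{24}$.*
2. *If $d=2$, then*
$$-\frac1{18\sqrt3}\le\liminf\beta_N\le\limsup\beta_N\le-\frac1{60\sqrt3}.$$
3. *If $d\ge4$, then*
$$0<\gamma_d-\frac{\rho_d}2\le\liminf\beta_N\le\limsup\beta_N\le\frac{d\,\gamma_d}{2(d+1)}.$$
*Both bounds equal $\frac d{4\pi e}\big(1+O(\frac{\log d}d)\big)$.*

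*Proof sketch.* For the lower bounds, the outer player uses tangent planes of the optimal potential at the points of a thin covering. The inner player can exploit the holes of the covering, which lowers the value by at most $\rho_d/2$. Each player also incurs a quantization error, and each of these raises the value by at least $\gamma_d/2$. The total is positive for $d\ge4$.

In the plane, $f^*$ is affine on each of at most $2N$ triangles, so the inner player can keep half of them. The four color theorem lets this player do so while keeping two neighbors of every dropped interior triangle. Let $\ell_e$ be the length of an edge and $s_e$ the jump of $\nabla f^*$ across it. The inner player loses at most $\frac1{48}\sum\ell_e^3s_e$ to leading order, whereas the outer player has already lost at least $\frac1{48}\sum(\ell_e^3s_e+\ell_es_e^3)$. The full proof is in Appendix C. ∎

**Remark 3.3.** The value is unchanged if $\nabla g$ is replaced by an arbitrary measurable map with at most $N$ values (Appendix A). Dropping the convexity constraint on $g$ thus has no effect at a given number of pieces. By monotonicity, the lower bounds hold for any larger outer class and smaller inner class. The upper bounds hold in the opposite situation.

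### 3.1 Networks of unequal size

**Theorem 3.4.** *Under Assumption 3.1, for every $d\ge1$ and as $M,N\to\infty$,*
$$\frac{\gamma_d-o(1)}{N^{2/d}}-\frac{\rho_d-\gamma_d+o(1)}{M^{2/d}}\ \le\ \frac{2B_{M,N}}\Omega\ \le\ \frac{\gamma_d+o(1)}{N^{2/d}}-\frac{\gamma_d/(d+1)-o(1)}{M^{2/d}} .$$

The proof is in Appendix B. The coefficient of the inner network grows like $d$, whereas that of the outer network is $O(\log d)$. Comparing the two terms, and using (2) and (3), gives the following.

**Corollary 3.5.** *Let $N\to\infty$ and $M/N\to\lambda\in(0,\infty)$. Then $B_{M,N}$ is eventually negative if $\lambda<(d+1)^{-d/2}$, and eventually positive if $\lambda>(\rho_d/\gamma_d-1)^{d/2}$. As $d\to\infty$, the second threshold is at most $\big((2+o(1))\log d/d\big)^{d/2}$.*

### 3.2 Exchanging the order of the players

**Corollary 3.6.** *Under Assumption 3.1, for every $d\ge1$,*
$$\inf_{g\in\mathcal A_N}\sup_{f\in\mathcal A_N}\mathcal V(f,g)+C_{P,Q}-W_2^2(P,Q)\ge(\gamma_d-o(1))\,\Omega N^{-2/d}.$$
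*Hence $\mathcal V$ has no saddle point on $\mathcal A_N\times\mathcal A_N$ for large $N$.*

The proof is in Appendix B.4.

**Remark 3.7.** The closest earlier results are the stability bound of Makkuva et al. (2020, Theorem 3.6) and the analysis of Tarasov et al. (2025). Both bound the error of the map by a sum of inner and outer errors, for strongly convex $f$. The latter also shows that the approximation errors can be made arbitrarily small. Neither gives a lower bound on the bias or its sign. Appendix D discusses other related work.

## 4. Examples

**Checkerboard.** In the checkerboard problem of Makkuva et al. (2020), $Q$ is uniform on five unit squares and $P$ is uniform on four. Thus $\Omega=\sqrt{20}$, and $-0.144\le NB_{N,N}\le-0.043$ for large $N$.

**Equal distributions.** Let $P=Q$ be uniform on $[0,1]^d$, so that the true distance is zero. For large $N$, the estimated squared distance is negative if $d\le2$ and positive if $d\ge4$.

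**Dimensions three and four.** For $d=4$ the comparison is close: (2) and (3) give $2\gamma_4\ge0.6002$ and $\rho_4\le0.5982$. For $d=3$ they give only $\rho_3/\gamma_3\le2.149$. Corollary 3.5 then yields a positive bias for $\lambda\ge1.24$ and a negative bias for $\lambda<1/8$. It does not decide $\lambda=1$.

## 5. Conclusion

For large max-affine networks of equal size, the minimax value underestimates $W_2^2$ when $d\le2$ and overestimates it when $d\ge4$. These statements concern the population objective, solved exactly in a fixed dimension. They do not cover smooth or squared activations. The sign for $d=3$ is open, as is the convergence of $\beta_N$ for $d\ge2$.

## References

- Amos, B., Xu, L., Kolter, J. Z. (2017). Input convex neural networks. *ICML*.
- Appel, K., Haken, W. (1977). Every planar map is four colorable, I and II (II with J. Koch). *Illinois J. Math.* 21.
- Baêta, F. M. (2025). Asymptotic weighted approximation of convex functions. arXiv:2509.24434.
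- Boutoille, G., Pagès, G. (2026). Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.
- Bronshtein, E. M., Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Chen, Y., Shi, Y., Zhang, B. (2019). Optimal control via neural networks: a convex approach. *ICLR*.
- Conway, J. H., Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd ed. Springer.
- De Philippis, G., Figalli, A. (2015). Partial regularity for optimal transport maps. *Publ. Math. IHÉS* 121.
- Divol, V., Niles-Weed, J., Pooladian, A.-A. (2022). Optimal transport map estimation in general function spaces. arXiv:2212.03722.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Figalli, A., Kim, Y.-H. (2010). Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28.
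- Graf, S., Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Gruber, P. M. (1993). Asymptotic estimates for best and stepwise approximation of convex bodies, I and II. *Forum Math.* 5.
- Makkuva, A. V., Taghvaei, A., Lee, J. D., Oh, S. (2020). Optimal transport mapping via input convex neural networks. *ICML*. arXiv:1908.10962.
- Mullen, P., Memari, P., de Goes, F., Desbrun, M. (2011). HOT: Hodge-optimized triangulations. *ACM Trans. Graph.* 30.
- Rogers, C. A. (1957). A note on coverings. *Mathematika* 4.
- Scetbon, M., Cuturi, M. (2022). Low-rank optimal transport: approximation, statistics and debiasing. arXiv:2205.12365.
- Tarasov, R., Mokrov, P., Gazdieva, M., Burnaev, E., Korotin, A. (2025). A statistical learning perspective on semi-dual adversarial neural optimal transport solvers. arXiv:2502.01310.
- Zamir, R., Feder, M. (1992). On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory* 38.

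## Appendix A. Preliminary lemmas

Constants $C$, and those implied by $O(\cdot)$, depend only on $P$ and $Q$ unless indicated.

Fix $r$ such that both supports lie in $\{|x|<r\}$. After replacing $g_0$ by the supremum of its tangent planes over $U$, we may assume that it is convex and $r$-Lipschitz on $\mathbb R^d$. Put $f_0=g_0^*$. Since $g_0$ is convex and $H>0$, the map $T$ is a $C^1$ diffeomorphism from $U$ onto an open subset of $\operatorname{supp}P$.

For a finite convex function $f$ and a finite set $S$, let
$$g_S(y)=\max_{x\in S}\,[\langle x,y\rangle-f(x)].$$
Any map $G$ with values in $S$ satisfies $\langle y,G(y)\rangle-f(G(y))\le g_S(y)$, with equality a.e. for $G=\nabla g_S$. Also $W_2^2=C_{P,Q}-\mathbb E_Pf_0-\mathbb E_Qg_0$. Hence
$$B_{M,N}=\sup_{f\in\mathcal A_M}\inf_{|S|\le N}\mathcal B(f,S),\qquad \mathcal B(f,S)=\mathbb E_Q\big[(f_0-f)(TY)+(g_0-g_S)(Y)\big].\tag{4}$$

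Let $\mathcal X=[-r,r]^d$. Define the truncated conjugate and its Fenchel gap by
$$\hat f(y)=\max_{x\in\mathcal X}[\langle x,y\rangle-f(x)],\qquad\Delta(y)=f(Ty)+\hat f(y)-\langle y,Ty\rangle\ge0 .$$
Every supporting affine function of $\hat f$ has the form $\langle x,\cdot\rangle-f(x)$ with $x\in\mathcal X$. The losses of the two players are
$$\epsilon_1(f)=\inf_{S\subset\mathcal X,\,|S|\le N}\mathbb E_Q[\hat f-g_S],\qquad\epsilon_2(f)=\mathbb E_Q\Delta .$$
They satisfy
$$\inf_{|S|\le N}\mathcal B(f,S)\le\epsilon_1(f)-\epsilon_2(f).\tag{5}$$

**Lemma A.1** (Dudley, 1974; Bronshtein and Ivanov, 1975). *Let $\phi$ be convex and $L$-Lipschitz, and let $A$ be bounded. There are at most $n$ supporting affine functions of $\phi$ whose maximum is at least $\phi-C_{L,A}\,n^{-2/d}$ on $A$. In particular, $\epsilon_1(f)\le CN^{-2/d}$.*

*Proof.* If $x\in\partial\phi(y)$ and $x'\in\partial\phi(y')$, then
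$$\phi(y)-\phi(y')-\langle x',y-y'\rangle\le\langle x-x',y-y'\rangle\le\tfrac14|(x+y)-(x'+y')|^2 .$$
Take an $n$-point net of the bounded set $\{x+y:y\in A,\ x\in\partial\phi(y)\}$. ∎

**Lemma A.2.** *If $S\subset\mathcal X$ has $n\ge4$ points, then $\mathbb E_Q[g_S-g_{S\setminus\{x\}}]\le Cn^{-1-2/d}$ for some $x\in S$.*

*Proof.* Let $a_x=\langle x,\cdot\rangle-f(x)$, and let $V_x=\{a_x=g_S\}$, a convex set. If some $V_x$ is $Q$-null, delete $x$. Otherwise let $\bar y_x\in V_x$ be the $Q$-barycenter of $V_x$.

At least $n/2$ cells have mass at most $2/n$. Two of them satisfy $|(x+\bar y_x)-(x'+\bar y_{x'})|\le Cn^{-1/d}$. Since $(a_x-a_{x'})(\bar y_{x'})\le0$, deleting $x$ costs at most
$$Q(V_x)\,(a_x-a_{x'})(\bar y_x)\le\tfrac2n\langle x-x',\bar y_x-\bar y_{x'}\rangle\le Cn^{-1-2/d}.\qquad∎$$

**Lemma A.3.** *Let $A\subset U$ be compact, let $\epsilon_2(f)$ be small enough in terms of $A$, and let $x\in\partial\hat f(y)$.*

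1. *If $y\in A$, then $|x-Ty|\le C_A\,\epsilon_2(f)^{1/(d+2)}$ and $\hat f(y)=f^*(y)$.*
2. *If $x\in T(A)$, then $|y-T^{-1}x|\le C_A\,\epsilon_2(f)^{1/(d+2)}$.*

*Proof.* For $y'\in U$, add the inequalities $\hat f(y')\ge\langle x,y'\rangle-f(x)$ and $f(Ty')\ge\langle Ty',y\rangle-\hat f(y)$. Since $f(x)+\hat f(y)=\langle x,y\rangle$, this gives
$$\Delta(y')\ge\langle x-Ty',y'-y\rangle .$$

For part 1, let $w=x-Ty$, which is bounded. Take $y'=y+v$ with $|v|\le c_A|w|$ and $\langle v,w\rangle\ge\frac12|v||w|$. Near $A$, the map $T$ is Lipschitz and $q$ is bounded below. For small $c_A$ we get $\Delta(y')\ge\frac14|v||w|$, and integration gives $\epsilon_2(f)\ge c'_A|w|^{d+2}$. In particular $x$ is interior to $\mathcal X$, so it maximizes the concave function $\langle\cdot,y\rangle-f$ globally.

For part 2, argue in the same way with $w=y-T^{-1}x$, $\ Ty'=x+v$ and $|v|\le c_A\min(1,|w|)$. ∎

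### Patches

Fix a small $\eta>0$. From now on, $M$ and $N$ exceed a threshold depending on $\eta$, so that $o(1)$ terms can be absorbed into $O(\eta)$. Each proof ends by letting $\eta\to0$.

Choose finitely many disjoint closed cubes $K_j\subset U$, and slightly smaller concentric cubes $K_j^-$. Let $H_j$ be the value of $H$ at the center of $K_j$. On $K_j$ we use the coordinates $H_j^{1/2}y$ and $H_j^{-1/2}x$, which preserve $\langle x,y\rangle$. **All lengths, volumes and derivatives on a patch refer to these coordinates.** Put
$$m_j=Q(K_j),\qquad v_j=|K_j|,\qquad\mu_j=m_j/v_j,\qquad\omega_j=m_j^{d/(d+2)}v_j^{2/(d+2)},\qquad\omega=\sum_j\omega_j .$$
By exhausting $U$ with compact sets and using uniform continuity, we can arrange that:

- on $K_j$, we have $\|H-I\|\le\eta$, and the density of $Q$ lies between $(1-\eta)\mu_j$ and $(1+\eta)\mu_j$;
- $|K_j^-|\ge(1-\eta)v_j$, and the set $Z=U\setminus\bigcup_jK_j^-$ has $Q(Z)\le\eta^3$;
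- $\omega^{1+2/d}=(1+O(\eta))\,\Omega$.

Fix cutoffs $\chi_j=\psi_j^3$, where $0\le\psi_j\le1$ is smooth, is supported in the interior of $K_j$, and equals $1$ near $K_j^-$.

We will split a budget of $n$ pieces by giving $n_j=(1-2\eta)n\omega_j/\omega$ to $K_j$, and reserving $\lfloor\eta n\rfloor$ for Lemma A.1 on $Z$. Then
$$\sum_jm_j(v_j/n_j)^{2/d}=(1+O(\eta))\,\Omega n^{-2/d},\qquad Q(Z)\,(\eta n)^{-2/d}\le\eta\,n^{-2/d}.\tag{6}$$

No split does much better. To state this, put $c=\min_j\operatorname{dist}(K_j^-,\partial K_j)^2$ and $\mathsf d_j(y,S)=\min\{\operatorname{dist}(y,S)^2,c\}$.

**Lemma A.4.** *If $n$ is large and $\sum_j|S_j|\le n$, then*
$$\sum_j\int_{K_j^-}\mathsf d_j(y,S_j)\,dQ\ge(1-O(\eta))\,\gamma_d\,\Omega\,n^{-2/d}.$$

*Proof.* Enlarge $S_j$ to a set $S'_j$ of $k_j\ge\sqrt n$ points containing a $\sqrt c$-net of $K_j$, in such a way that $\sum k_j\le(1+o(1))n$. Then $\mathsf d_j(y,S_j)\ge\operatorname{dist}(y,S_j')^2$ on $K_j$. By Zador's theorem, the $j$th integral is at least $(1-O(\eta))\gamma_d\,\omega_j^{1+2/d}k_j^{-2/d}$. Hölder's inequality gives $\sum_j\omega_j^{1+2/d}k_j^{-2/d}\ge\omega^{1+2/d}(\sum_jk_j)^{-2/d}$. ∎

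## Appendix B. Proof of Theorem 3.4

### B.1 A strategy for the outer player

Split the budget $M$ into numbers $M_j$ as above. Take a periodic set of density $M_j/v_j$ whose covering radius $R_j$ satisfies
$$R_j^2\le(1+\eta)\rho_d(v_j/M_j)^{2/d}.$$
Project onto $K_j$ those of its points that lie within distance $R_j$ of $K_j$. This gives an $R_j$-net of $K_j$ with at most $(1+o(1))M_j$ points.

Next let $f_1(x)=\max_{|y|\le2r}[\langle x,y\rangle-g_0(y)]$. Then $f_1\le f_0$, with equality on $T(U)$. Apply Lemma A.1 to $f_1$ on $\{|x|\le2r\}$ with $\lfloor\eta M\rfloor$ pieces. Each piece has the form $\langle\cdot,y\rangle-g_0(y)$ with $|y|\le2r$. Let $\mathcal Y$ consist of these slopes $y$ and the nets, and set
$$f(x)=\max_{y'\in\mathcal Y}\,[\langle x,y'\rangle-g_0(y')].\tag{7}$$
Then $f\in\mathcal A_M$ and $f\le f_1$. Moreover $f\ge f_1-\delta$ on $\{|x|\le2r\}$, where $\delta=C(\eta M)^{-2/d}$.

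Fix $y\in U$. The function $\varphi(x)=\langle x,y\rangle-f(x)-g_0(y)$ is concave, and $\varphi(Ty)\ge0$. Therefore a negative upper bound for $\varphi$ on the boundary of a compact neighborhood of $Ty$ also holds outside that neighborhood. We use this observation twice.

First, $\varphi\le\delta$ on $\{|x|\le2r\}$. When $|x|=2r$, testing the maximum in $f_1$ at $y+rx/|x|$ gives $\varphi(x)\le\delta-r^2<0$. Hence every $S$ satisfies
$$g_0-g_S\ge-\delta\quad\text{on }U.\tag{8}$$

Second, let $y\in K_j^-$. Write $D(a,b)=g_0(a)-g_0(b)-\langle Tb,a-b\rangle$. For $a,b\in K_j$, it lies between $\frac{1-\eta}2|a-b|^2$ and $\frac{1+\eta}2|a-b|^2$. Since $(f_0-f)(Tb)=\min_{a\in\mathcal Y}D(a,b)$, for $b\in K_j$ we have
$$\varphi(Tb)=\min_{a\in\mathcal Y}D(a,b)-D(y,b)\le\tfrac{1+\eta}2R_j^2-\tfrac{1-\eta}2|y-b|^2 .$$
On $\partial T(K_j)$ this is at most $\frac{1+\eta}2R_j^2-\frac{1-\eta}2c<0$, so that bound also holds outside $T(K_j)$. With $S_j=T^{-1}(S\cap T(K_j))$, we obtain
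$$(g_0-g_S)(y)\ge\tfrac{1-\eta}2\,\mathsf d_j(y,S_j)-\tfrac{1+\eta}2R_j^2\qquad(y\in K_j^-).\tag{9}$$

Finally, $D(\cdot,y)$ is convex, vanishes at $y$, and is at least $\frac{1-\eta}2c$ on $\partial K_j$. Thus any $f$ of the form (7) satisfies
$$(f_0-f)(Ty)\ge\tfrac{1-\eta}2\,\mathsf d_j(y,\mathcal Y\cap K_j)\qquad(y\in K_j^-).\tag{10}$$

In (4), use (8) and $f\le f_0$ on $Z$, and use (9) and (10) on the patches. Apply Lemma A.4 to the sets $S_j$ and to the sets $\mathcal Y\cap K_j$, and use (6). For all $|S|\le N$, this gives
$$\frac2\Omega\,\mathcal B(f,S)\ge(\gamma_d-O(\eta))N^{-2/d}+(\gamma_d-\rho_d-O(\eta))M^{-2/d}.$$
This proves the lower bound.

In particular $B_{M,N}\ge-CM^{-2/d}$. By (5) and Lemma A.1, we may now restrict the supremum in (4) to those $f$ with
$$\epsilon_2(f)\le C(M^{-2/d}+N^{-2/d}).\tag{11}$$
All estimates in Appendices B.2, B.3 and C are uniform over such $f$. Lemma A.3 applies to them on a neighborhood of each patch.

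### B.2 A strategy for the inner player

We show that
$$\epsilon_1(f)\le\big(\tfrac12\gamma_d+O(\eta)\big)\,\Omega N^{-2/d}.\tag{12}$$

Choose $k$ points in the unit cube whose mean squared quantization error is at most $(1+\eta)\gamma_dk^{-2/d}$. Split the budget $N$ into numbers $N_j$. For patch $j$, tile space by cubes of side $(kv_j/N_j)^{1/d}$, put a scaled copy of the $k$ points in each cube, and translate the pattern uniformly at random.

Let $\pi(y)$ be the point of the pattern nearest to $y$ within its own cube. The law of $\xi=y-\pi(y)$ does not depend on $y$, and
$$\mathbb E|\xi|^2\le(1+\eta)\gamma_d(v_j/N_j)^{2/d}.$$
The cubes meeting $K_j^-$ lie in $K_j$, so $|\pi(K_j^-)|\le N_j$. The inner player takes the tangent planes of $\hat f$ at these points, where $\hat f$ is almost surely differentiable.

The loss at $y$ is at most the nonnegative bracket on the left below. For a fixed vector $\xi$,
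$$\int\chi_j(y)\big[\hat f(y)-\hat f(y-\xi)-\langle\nabla\hat f(y-\xi),\xi\rangle\big]dy=\int_0^1\!\!\int\big[\chi_j(y+s\xi)-\chi_j(y+\xi)\big]\langle\nabla\hat f(y),\xi\rangle\,dy\,ds.$$
By Lemma A.3, replacing $\nabla\hat f$ by $T$ changes the right side by $o(1)|\xi|^2$. The same identity for $g_0$ then bounds it by $(\frac12+O(\eta))v_j|\xi|^2$.

Averaging over $\xi$, the expected loss on $K_j^-$ with respect to $Q$ is at most $(\frac12+O(\eta))\gamma_dm_j(v_j/N_j)^{2/d}$. Some translation attains this bound. Add the pieces from Lemma A.1 to handle $Z$. Then (6) gives (12).

### B.3 The loss of the outer player

The function $\hat f$ is polyhedral, and its regions of linearity form a polyhedral complex. On the relative interior of a $k$-dimensional face $F$, the subdifferential is a fixed $(d-k)$-dimensional polytope $F^*$ orthogonal to $F$. Fix a patch and drop the index $j$. Define
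$$I_k=\sum_{\dim F=k}\int_F\int_{F^*}\chi(y)\,|x-Ty|^2\,dx\,dy,$$
where each face carries the Hausdorff measure of its dimension.

**Lemma B.1.** $\displaystyle\int_K\Delta\,dy\ \ge\ \frac{1-O(\eta)}{2(d+1)}\sum_{k=0}^d\binom dk^{-1}I_k .$

*Proof.* Let $u=\hat f-g_0$ and $\tau=1/(1+\eta)$. For $y,z\in K$, the inequality $f(Tz)\ge\langle Tz,y\rangle-\hat f(y)$ gives
$$\Delta(z)\ge u(z)-u(y)-D(y,z)\ge u(z)-u(y)-\frac{|y-z|^2}{2\tau}.$$
Thus $\Delta\ge u-u_\tau$ on $K$, where $u_t(z)=\min_{y\in K}\big[u(y)+\frac{|y-z|^2}{2t}\big]$.

For $t<\tau$ the minimized function is strictly convex, so it has a unique minimizer $y_t(z)$. The value $u_t(z)$ is concave in $1/t$, with derivative $\frac12|z-y_t(z)|^2$, and it tends to $u(z)$ as $t\downarrow0$. Hence
$$\Delta(z)\ge\frac12\int_0^\tau\frac{|z-y_t(z)|^2}{t^2}\,dt .$$

Let $y\in\operatorname{supp}\chi$, $x\in\partial\hat f(y)$ and $w=x-Ty$. By Lemma A.3, the point $z=y+tw$ lies in $K$. The first-order condition shows that $y_t(z)=y$, so the map $(y,x)\mapsto z$ is injective. On $F\times F^*$ its differential is $(I-tH)\,dy+t\,dx$. This is block triangular, with determinant at least $(1-t/\tau)^kt^{d-k}$. The area formula gives
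$$\int_K\Delta\ge\frac12\sum_kI_k\int_0^\tau(1-t/\tau)^kt^{d-k}\,dt=\frac12\sum_k\frac{\tau^{d-k+1}}{(d+1)\binom dk}\,I_k.\qquad∎$$

Let $\mathcal Y$ be the set of slopes of $f$. Almost every $x\in T(K^-)$ lies in $F^*$ for the vertex $F=\{\nabla f(x)\}$. By part 2 of Lemma A.3, $\chi=1$ at that vertex. The substitution $x=Ty$ then gives
$$I_0\ge(1-O(\eta))\int_{K^-}\operatorname{dist}(y,\mathcal Y\cap K)^2\,dy.\tag{13}$$
Multiply by $\mu_j$, sum over the patches, and apply Lemmas B.1 and A.4. We obtain
$$\epsilon_2(f)\ge\Big(\frac{\gamma_d}{2(d+1)}-O(\eta)\Big)\Omega M^{-2/d}.$$
Together with (5) and (12), this proves the upper bound in Theorem 3.4. ∎

### B.4 Proof of Corollary 3.6

Let $g\in\mathcal A_N$ have slope set $S$. At each point of $S$ choose a supporting affine function of $f_1$, and let $f\in\mathcal A_N$ be their maximum. It has the form (7), so (10) holds.

Since $f=f_1$ on $S$, we may compute $g_S$ from $f_1$. The proofs of (8) and (9) apply to $f_1$ with $\delta=R_j=0$. Two applications of Lemma A.4 give
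$$\mathcal V(f,g)+C_{P,Q}-W_2^2\ge\mathcal B(f,S)\ge(\gamma_d-O(\eta))\,\Omega N^{-2/d}.$$
By Theorem 3.4, $B_{N,N}\le\frac12\gamma_d\Omega N^{-2/d}$ for large $N$. The two orders of play have different values, so there is no saddle point. ∎

## Appendix C. Proof of Theorem 3.2

Take $M=N$. In every dimension, Theorem 3.4 gives
$$\gamma_d-\frac{\rho_d}2\le\liminf\beta_N\le\limsup\beta_N\le\frac{d\,\gamma_d}{2(d+1)}.$$
By (3), $\rho_1\le\frac14$ and $\rho_2\le\frac2{3\sqrt3}$. This yields the lower bounds in parts 1 and 2.

### C.1 Dimension four and higher

By (2) and (3),
$$\frac{\rho_d}{2\gamma_d}\le a_d:=\frac{(d+2)^2}{24(d+1)}\big((d+1)\kappa_d^2\big)^{1/d}.$$
Direct evaluation gives $a_4=\frac{3\pi}{10}(\frac54)^{1/4}<0.997$ and $a_5<0.947$. Stirling's bound gives $\kappa_d^2\le(2\pi e/d)^d/(\pi d)$, and we have $\frac{(d+2)^2}{d(d+1)}\le e^{3/d}$. For $d\ge6$, therefore,
$$\log a_d\le\log\frac{\pi e}{12}+\frac{3-\log\pi+1/d}{d}<-0.340+0.338<0 .$$
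Thus $\gamma_d>\rho_d/2$ for all $d\ge4$.

By (2), Rogers' bound and $\gamma_d\le\rho_d$, both constants equal $\kappa_d^{-2/d}(1+O(\log d/d))=\frac d{2\pi e}(1+O(\log d/d))$, with absolute implied constants. This proves part 3.

### C.2 Dimension one

Here $\hat f$ has at most $N+1$ pieces, so Lemma A.2 gives $\epsilon_1(f)=O(N^{-3})$. Lemma B.1 reads $\int_K\Delta\ge(\frac14-O(\eta))(I_0+I_1)$, where $I_1=\int\chi|\hat f'-T|^2$.

By Lemma A.3, the slopes of $\hat f$ on $K^-$ lie in $T(K)$. So $I_1$ satisfies (13), with $\mathcal Y\cap K$ replaced by the preimages of these slopes under $T$. Applying Lemma A.4 to both terms gives $\epsilon_2(f)\ge(\frac12\gamma_1-O(\eta))\Omega N^{-2}$. Since $\gamma_1=\frac1{12}$, part 1 follows from (5).

### C.3 Dimension two

By Lemma A.3, $\hat f=f^*$ near each patch, and $|x-Ty|\le C_\eta N^{-1/4}$ for $y\in K_j$ and $x\in\partial\hat f(y)$. Two points of $K_j$ in the same cell of $f^*$ are therefore at distance $o(1)$. Cells are convex, so every cell meeting $\operatorname{supp}\chi_j$ has diameter $o(1)$.

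Let $\mathcal E_j$ be the set of edges of the complex contained in $\{\chi_j=1\}$. For $e\in\mathcal E_j$, let $\ell_e$ be its length and $s_e$ the length of $e^*$, which is the jump of the gradient across $e$. Define
$$\Lambda=\sum_j\mu_j\sum_{e\in\mathcal E_j}\ell_e^3s_e,\qquad\Lambda'=\sum_j\mu_j\sum_{e\in\mathcal E_j}\ell_es_e^3 .$$
We prove three estimates:
$$\epsilon_2(f)\ge\frac{\Lambda+\Lambda'}{48}-O\Big(\frac\eta N\Big),\tag{14}$$
$$\epsilon_1(f)\le\frac{\Lambda}{48}+O\Big(\frac\eta N\Big),\tag{15}$$
$$\Lambda\Lambda'\ge(1-O(\eta))\frac{16\,\Omega^2}{9N^2}.\tag{16}$$

**Proof of (14).** Fix a patch. Each $z\in\mathbb R^2$ has a unique decomposition $z=x+y$ with $x\in\partial\hat f(y)$, and $x,y$ are 1-Lipschitz functions of $z$ (Minty's parametrization). Put $w=x-Ty$ on the bounded set where $y\in K$.

On the piece $F+F^*$, Lebesgue measure is the product measure. There $Dw=I-\Pi-H\Pi$, where $\Pi$ is the orthogonal projection onto the direction of $F$. So $\det Dw=(-1)^{\dim F}(1+O(\eta))$.

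For Lipschitz functions $a,b$ with $a$ compactly supported, $\int da\wedge db=0$. Apply this to the two terms of the form $\chi(y)|w|^2(w_1\,dw_2-w_2\,dw_1)$. Since $d\big[|w|^2(w_1dw_2-w_2dw_1)\big]=4|w|^2dw_1\wedge dw_2$, we get
$$\Big|\int\chi(y)|w|^2\det Dw\,dz\Big|\le C\int|\nabla\chi(y)|\,|w|^3\,dz .$$
Because $\chi=\psi^3$, Young's inequality gives $|\nabla\chi||w|^3\le\eta\chi|w|^2+C_\eta|w|^5$. Also $|w|^5\le C_\eta N^{-5/4}$. Therefore
$$|I_0-I_1+I_2|\le O(\eta)(I_0+I_1+I_2)+o(1/N).$$
Lemma B.1 now gives
$$\int_K\Delta\ge(1-O(\eta))\Big(\frac{I_0+I_2}6+\frac{I_1}{12}\Big)\ge\Big(\frac14-O(\eta)\Big)I_1-o(1/N).$$

If $y$ and $x$ are independent and uniform on $e$ and $e^*$, then
$$\mathbb E|x-Ty|^2\ge\operatorname{Var}(x)+\operatorname{Var}(Ty)\ge\frac{s_e^2+(1-\eta)^2\ell_e^2}{12}.$$
Multiply by $\ell_es_e$, and sum over edges and patches. This gives $\epsilon_2(f)\ge(1-O(\eta))(\Lambda+\Lambda')/48-o(1/N)$. By (11), it follows that $\Lambda+\Lambda'\le C/N$, and hence (14).

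The proof of (15) needs an inequality for a single triangle.

**Lemma C.1.** *If a triangle has area $A$ and side lengths $\ell_1,\ell_2,\ell_3$, then for all $c_1,c_2,c_3\in(0,\infty]$,*
$$\frac{A^2}9\sum_{i<j}\frac1{c_i+c_j}\le\frac1{96}\sum_i\frac{\ell_i^4}{c_i}.$$

*Proof.* By continuity, assume that the $c_i$ are finite. Put $z_i=\ell_i^2$ and $k=\frac23\sum_{i<j}(c_i+c_j)^{-1}$. Heron's formula is $16A^2=(\sum z_i)^2-2\sum z_i^2$, so the claim becomes
$$k\Big(\sum z_i\Big)^2\le\sum(2k+1/c_i)\,z_i^2 .$$
By Cauchy–Schwarz, it suffices to show $\sum_ik/(2k+1/c_i)\le1$. After clearing denominators, this is
$$4k^2c_1c_2c_3\le\frac1k+\sum c_i .$$

Let $a=\sum\sqrt{c_i}$ and $b=\sqrt{c_1c_2c_3}$. The arithmetic–geometric mean inequality gives $k\le a/(3b)$, so the left side is at most $\frac49a^2$. Schur's inequality for the numbers $\sqrt{c_i}$ states that $9b/a\ge a^2-2\sum c_i$. The right side is thus at least
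$$\frac{3b}a+\sum c_i\ge\frac{a^2+\sum c_i}3\ge\frac49a^2 .\qquad∎$$

**Proof of (15).** The domain of $f^*$ is a convex polygon, subdivided into cells whose vertices are among the at most $N$ slopes of $f$. Triangulate the cells by diagonals, and put $s_e=0$ on the diagonals. If there are $n_b$ boundary edges, Euler's formula shows that there are at most $2N-n_b-2$ triangles.

By the four color theorem (Appel and Haken, 1977), the vertices have a proper coloring by $\mathbb Z_2^2$. Color each edge by the sum of the colors of its endpoints. Every triangle then has one edge of each of the three nonzero colors.

Choose one nonzero color uniformly at random. Join two triangles if they share an edge of either of the other two colors. Every component of this graph is a path or a cycle, and the cycles are even because the two colors alternate. Each path, including a single triangle, ends at two boundary edges. So there are at most $n_b/2$ paths.

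In each component, keep one of the two classes of its bipartition, chosen uniformly at random. The number of kept triangles is always at most
$$\frac{2N-n_b-2}2+\frac{n_b}4<N .$$
Let $S$ be the set of gradients of $f^*$ on kept triangles, omitting any that lie outside $\mathcal X$.

Consider a triangle $\sigma$ that meets $K_j^-$. It has three neighbors. All four triangles lie in $\{\chi_j=1\}$, and their gradients lie in $\mathcal X$. With probability $\frac12$, the triangle $\sigma$ is dropped. In that case its neighbors across a uniformly random pair of its edges are kept.

Label this pair $1,2$, put $c_i=\ell_i/s_i$, and let $\lambda_i$ be the barycentric coordinate vanishing on edge $i$. The distance to the line of edge $i$ is $2|\sigma|\lambda_i/\ell_i$. Hence, on $\sigma$,
$$\hat f-g_S\le2|\sigma|\min(\lambda_1/c_1,\lambda_2/c_2).$$
The region under the graph of the right side is a tetrahedron with base $\sigma$ and height $2|\sigma|/(c_1+c_2)$. Averaging over the random choices and using Lemma C.1, we obtain
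$$\mathbb E\int_\sigma(\hat f-g_S)\,dy\le\frac12\cdot\frac13\sum_{i<i'}\frac{2|\sigma|^2}{3(c_i+c_{i'})}\le\frac1{96}\sum_{i=1}^3\ell_i^3s_i .$$
Each edge belongs to at most two triangles. So some outcome has loss at most $(1+\eta)\Lambda/48$ on $\bigcup_jK_j^-$, with respect to $Q$.

Add $\lfloor\eta N\rfloor$ pieces from Lemma A.1, which makes the loss on $Z$ at most $O(\eta/N)$. Then use Lemma A.2 to delete pieces until at most $N$ remain. This costs at most $\eta N\cdot CN^{-2}$. Since $\Lambda\le C/N$, (15) follows.

**Proof of (16).** On a patch, the distributional Laplacian of $\hat f$ is the sum over edges of $s_e$ times length measure on $e$. Let $0\le\zeta\le1$ be smooth and supported in $K_j^-$, with $\int\zeta\ge(1-2\eta)v_j$. Every edge meeting $K_j^-$ belongs to $\mathcal E_j$. By Lemma A.3,
$$\sum_{e\in\mathcal E_j}\ell_es_e\ge-\int\langle\nabla\zeta,\nabla\hat f\rangle=\int\zeta\operatorname{tr}H+o(1)\ge(2-O(\eta))\,v_j .$$
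Planarity gives $\sum_j|\mathcal E_j|\le3N$. In dimension two, $\mu_jv_j^2=\omega_j^2$. Three applications of Cauchy–Schwarz yield
$$\sqrt{\Lambda\Lambda'}\ge\sum_j\mu_j\sum_{e\in\mathcal E_j}\ell_e^2s_e^2\ge(4-O(\eta))\sum_j\frac{\omega_j^2}{|\mathcal E_j|}\ge(4-O(\eta))\frac{\Omega}{3N}.$$
This is (16).

**Conclusion.** Put $\theta=N\Lambda/\Omega$. By (16) and $\Lambda'\le C/N$, the number $\theta$ is bounded away from zero. Combining (12), (14), (15) and (16) gives
$$\frac N\Omega\big(\epsilon_1(f)-\epsilon_2(f)\big)\le\min\Big(\frac\theta{48},\frac{\gamma_2}2\Big)-\frac\theta{48}-\frac1{27\theta}+O(\eta).$$
The main term increases for $\theta\le24\gamma_2$. It decreases afterwards, because $24\gamma_2>4/3$. Its maximum is therefore
$$-\frac1{648\gamma_2}=-\frac1{60\sqrt3}.$$
By (4) and (5), this proves part 2. ∎

## Appendix D. Further discussion of related work

The approximation of a single convex function by $N$ affine pieces is well understood. The rate $N^{-2/d}$ goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Gruber (1993) obtained sharp constants for convex bodies, in terms of covering densities and of quantization constants with the affine surface area. The integral defining $\Omega$ is a weighted form of that area. Recent versions for convex functions and Bregman divergences are due to Baêta (2025) and Boutoille and Pagès (2026). Our use of patches and Hölder's inequality follows this literature. In (1), however, the function that the inner player approximates is chosen by an adversary and varies on the scale of the pieces. The sign of the bias depends on that fine structure.

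Several other tools are borrowed. The random translation in Appendix B.2 is dithered quantization (see Zamir and Feder, 1992). Lemma A.3 adapts the standard $L^\infty$ estimate for monotone maps, and Lemma B.1 rests on the Hopf–Lax formula. When $T$ is the identity, the quantities $I_k$ are localized versions of the primal–dual mesh energies of Mullen et al. (2011). The passage from four vertex colors to three edge colors is due to Tait.

Divol et al. (2022) analyze the semi-dual estimator over ICNNs, with the conjugate computed exactly, and identify control of the approximation term as an important problem. Scetbon and Cuturi (2022) bound the error of low-rank optimal transport. Each of these methods restricts only one optimization, so the sign of its population bias is automatic. We know of no earlier result on the sign when both players are restricted.
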